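# A Short Proof of the Efficient Point Optimality Conditions for Probabilistic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dentcheva, Lai and Ruszczyński used $p$-efficient points to characterize the dual solutions of a concave maximization problem with a compact convex domain and a probabilistic constraint with a random right hand side. We prove their theorem by separating one compact set from the nonnegative orthant. The proof uses no subdifferentials, extreme points or duality theorems, and it does not require the closedness of the convex hull of the probability level set. It also shows that the constraint qualification can be omitted. A further short argument gives the convergence of their primal method from a strictly feasible start, without bounds on the generated points. An example shows that restricting these points to a box can change the limit.

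**Keywords:** Stochastic Programming, Probabilistic Constraints, Optimality Conditions, Theorems of the Alternative

## 1 Introduction

Consider the problem

$$
\begin{aligned} &\max f(x)\\ &\text{subject to } \mathbb P\big[g(x)\ge Y\big]\ge p,\\ &x\in\mathcal D. \end{aligned} \tag{1}
$$

Throughout the paper, $f$ and the components of $g=(g_1,\dots,g_m)$ are finite concave functions on $\mathbb R^n$, the set $\mathcal D\subset\mathbb R^n$ is nonempty, convex and compact, and $p\in(0,1)$. The random vector $Y\in\mathbb R^m$ has an arbitrary distribution. Vector inequalities, including strict ones, are componentwise.

The main theorem of Dentcheva, Lai and Ruszczyński [1, Thm. 3.4] gives necessary and sufficient optimality conditions for the Lagrangian dual of (1), under a Slater-type constraint qualification. Its proof rests on nine auxiliary results. They show that the convex hull of a level set of the distribution function is closed, locate its extreme points, and compute the subdifferentials of both parts of the dual functional. The subdifferential sum rule and an aggregation of primal points finish the argument. The theory extends the work [3] on discrete distributions. It is presented in [8, Sec. 4.3] and underlies the numerical methods of [2, 9].

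A second route is suggested by the classical equivalence of dualization and convexification [5]. One proves that the convex hull is closed, deduces that the convexified problem has a solution, invokes strong duality under the Slater condition, and applies complementary slackness.

We keep only the last of these steps and replace the others by one elementary alternative, Lemma 2.2. This proves the theorem in Section 3, without a constraint qualification. Apart from the continuity of finite concave functions, the proof uses only the following facts about $\mathbb R^N$.

- Each point of the convex hull $\operatorname{co}A$ is a convex combination of $N+1$ points of $A$ (Carathéodory's theorem). Hence $\operatorname{co}A$ is compact if $A$ is compact [6, Thms. 17.1, 17.2].
- Two disjoint nonempty closed convex sets, one of them compact, can be strongly separated by a hyperplane [6, Cor. 11.4.2].

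Section 4 is a supplement on the convergence theorem for the primal method [1, Thm. 5.1].

## 2 p-Efficient Points and an Alternative

Put $F(z)=\mathbb P[Y\le z]$ and

$$
\mathcal Z_p=\{z\in\mathbb R^m: F(z)\ge p\}.
$$

A point $v\in\mathcal Z_p$ is *$p$-efficient* if no other point $y\in\mathcal Z_p$ satisfies $y\le v$. The following basic properties appear in [1, Sec. 2]; we include their proof.

**Lemma 2.1** *The set $\mathcal Z_p$ is nonempty, closed and bounded below. For every $z\in\mathcal Z_p$ there is a $p$-efficient point $v\le z$.*

**Proof:** The set is nonempty because $p<1$. It is closed because $F$, being monotone and right continuous, is upper semicontinuous. If $l_i$ is chosen with $\mathbb P[Y_i\le l_i]<p$, then $z_i\ge l_i$ for all $z\in\mathcal Z_p$. Finally, a minimizer of $y_1+\dots+y_m$ over the compact set $\{y\in\mathcal Z_p:y\le z\}$ is $p$-efficient. □

For finite sets, the next lemma is a form of Ville's theorem of the alternative. To handle unbounded sets we use the standard compactification of $\mathbb R^N$ by directions (see [7, Ch. 3]). The idea of using a one-sided bound to discard terms that escape to infinity also occurs in the proof of [1, Prop. 2.6].

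**Lemma 2.2** *Let $A\subset\mathbb R^N$ be nonempty and closed, and suppose that there is a vector $c$ with $a\le c$ for all $a\in A$. Then either $\operatorname{co}A$ contains a nonnegative vector, or there exist a vector $w>0$ and a number $\delta>0$ such that*

$$
\langle w,a\rangle\le-\delta\quad\text{for all } a\in A. \tag{2}
$$

**Proof:** Write $\|a\|=\sum_i|a_i|$ and define the compact set

$$
K=\operatorname{cl}\Big\{\frac{a}{1+\|a\|}: a\in A\Big\}.
$$

Consider a point $q=\lim_k a^k/(1+\|a^k\|)$ of $K$, where $a^k\in A$. If $\{a^k\}$ has a bounded subsequence, then $q$ is a positive multiple of a point of $A$, because $A$ is closed. Otherwise $\|a^k\|\to\infty$, so that $\|q\|=1$ and $q\le\lim_k c/(1+\|a^k\|)=0$.

Suppose that a convex combination of points of $K$, with positive weights, is nonnegative. Its terms cannot all be of the second kind, since those are nonpositive and nonzero. Deleting the terms of the second kind keeps the sum nonnegative. What remains is a positive multiple of a point of $\operatorname{co}A$, and the first alternative holds.

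Otherwise the compact set $\operatorname{co}K$ is disjoint from $\mathbb R^N_+$. Thus there exist $s\in\mathbb R^N$ and $\delta>0$ such that $\langle s,q\rangle+\delta\le\langle s,y\rangle$ for all $q\in K$ and $y\ge0$. This forces $s\ge0$. Taking $y=0$ we get

$$
\langle s,a\rangle+\delta\|a\|\le-\delta\quad\text{for all }a\in A.
$$

Hence (2) holds with $w=s+(\delta,\dots,\delta)$. □

## 3 Lagrangian Relaxation

The probabilistic constraint in (1) says that $g(x)\ge z$ for some $z\in\mathcal Z_p$. Relaxing this inequality with a multiplier $u\ge0$ gives the dual functional

$$
\Psi(u)=\sup_{x\in\mathcal D,\ z\in\mathcal Z_p}\big[f(x)+\langle u,g(x)-z\rangle\big]=h(u)-d(u),
$$

where

$$
h(u)=\max_{x\in\mathcal D}\big[f(x)+\langle u,g(x)\rangle\big],\qquad d(u)=\inf_{z\in\mathcal Z_p}\langle u,z\rangle .
$$

Both values are finite, by the compactness of $\mathcal D$ and Lemma 2.1. The dual problem is

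$$
\min_{u\ge0}\Psi(u). \tag{3}
$$

As in [1], we use the sets

$$
\begin{aligned}
X(u)&=\{x\in\mathcal D: f(x)+\langle u,g(x)\rangle=h(u)\},\\
V(u)&=\{v: v\text{ is $p$-efficient and }\langle u,v\rangle=d(u)\},\\
C(u)&=\{y\in\mathbb R^m_+: y_i=0\text{ if }u_i>0\}=\{y\in\mathbb R^m_+:\langle u,y\rangle=0\}.
\end{aligned}
$$

The following statement is [1, Thm. 3.4] without the assumption that $g(x^0)>z^0$ for some $x^0\in\mathcal D$ and $z^0\in\operatorname{co}\mathcal Z_p$.

**Theorem 3.1** *Let $f$ and $g$ be concave on $\mathbb R^n$, let $\mathcal D$ be nonempty, convex and compact, and let $p\in(0,1)$. A vector $u\ge0$ solves (3) if and only if there are $x\in X(u)$, $v^1,\dots,v^{m+1}\in V(u)$, and weights $\beta_1,\dots,\beta_{m+1}\ge0$ with sum 1, such that*

$$
g(x)-\sum_{j=1}^{m+1}\beta_jv^j\in C(u). \tag{4}
$$

**Proof:** Let $x\in\mathcal D$, and let $\sum_j\beta_jv^j\le g(x)$ be a convex combination of points $v^j\in\mathcal Z_p$. For every $u\ge0$ we have the identity

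$$
\Psi(u)-f(x)=\big[h(u)-f(x)-\langle u,g(x)\rangle\big]+\sum_j\beta_j\big[\langle u,v^j\rangle-d(u)\big]+\Big\langle u,\,g(x)-\sum_j\beta_jv^j\Big\rangle, \tag{5}
$$

and every term on its right hand side is nonnegative.

If the conditions of the theorem hold at $u$, all these terms vanish. Using (5) at $u$ and at any $u'\ge0$, we get $\Psi(u)=f(x)\le\Psi(u')$. Thus $u$ solves (3).

Conversely, let $u$ solve (3). The set

$$
A=\big\{\big(f(x)-\Psi(u),\ g(x)-z\big): x\in\mathcal D,\ z\in\mathcal Z_p\big\}\subset\mathbb R^{1+m}
$$

is the sum of a compact set and $\{0\}\times(-\mathcal Z_p)$. It is therefore nonempty, closed and bounded above. If (2) held for a vector $(w_0,w)>0$, division by $w_0$ would give

$$
\Psi(w/w_0)\le\Psi(u)-\delta/w_0,
$$

contrary to the optimality of $u$. By Lemma 2.2, some convex combination of points of $A$ is nonnegative. Averaging the corresponding pairs $(x,z)$ with the same weights and using concavity, we obtain $x\in\mathcal D$ and $z\in\operatorname{co}\mathcal Z_p$ with

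$$
f(x)\ge\Psi(u),\qquad g(x)\ge z.
$$

By Carathéodory's theorem, $z=\sum_{j=1}^{m+1}\beta_jz^j$ is a convex combination of points $z^j\in\mathcal Z_p$. Repeating points if necessary, we may take all $\beta_j>0$. Choose $p$-efficient points $v^j\le z^j$ by Lemma 2.1. Then (5) applies and its left hand side is nonpositive, so every term on the right is zero. This says that $x\in X(u)$, that each $v^j\in V(u)$, and that (4) holds. □

Multipliers with zero components need no separate treatment. For such $u$ the infimum defining $d(u)$ may be unattained, but the proof shows that it is attained whenever $u$ is optimal.

## 4 The primal method

For a closed set $W\subseteq\mathcal Z_p$, let $\mu_W$ denote the optimal value of the problem

$$
\max\{f(x): x\in\mathcal D,\ g(x)\ge z\text{ for some }z\in\operatorname{co}W\}. \tag{6}
$$

For $W=\mathcal Z_p$ this is the *convex hull problem* of [1]. We state the primal method of [1] with a general search set $W$ and with tolerances $\eta_k\ge0$. The stopping test is discussed after the theorem.

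**Step 0:** Take $v^1\in W$ and $\tilde x\in\mathcal D$ with $\sigma:=g(\tilde x)-v^1>0$. Set $k=1$.

**Step 1:** Solve (6) with $\{v^1,\dots,v^k\}$ in place of $W$. Obtain a solution $x^k$ and a Lagrange multiplier $u^k\ge0$, that is, a vector satisfying

$$
f(x)+\langle u^k,g(x)-v^j\rangle\le f(x^k)\quad\text{for all }x\in\mathcal D,\ j\le k. \tag{7}
$$

**Step 2:** Choose $v^{k+1}\in W$ with $\langle u^k,v^{k+1}\rangle\le\inf_{z\in W}\langle u^k,z\rangle+\eta_k$. Increase $k$ by one and return to Step 1.

Step 0 is Slater's condition for every problem in Step 1, so the multipliers exist [6, Thm. 28.2]. If $W=\mathcal Z_p$ and $\eta_k>0$, Lemma 2.1 always provides a $p$-efficient choice in Step 2.

Estimate (8) below is the usual column generation bound. It appears in [1], as does the use of the Slater point to control the multipliers. The difference is that we need only a lower bound on the points $v^k$. This step is a real-valued analogue of Dickson's lemma [4], which was applied to integer $p$-efficient points in [3].

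**Theorem 4.1** *Under the assumptions of Theorem 3.1, let $W\subseteq\mathcal Z_p$ be closed, and let $\{x^k\}$ be generated by Steps 0–2 with $\eta_k\to0$. Then $f(x^k)\to\mu_W$. Every accumulation point $\hat x$ of $\{x^k\}$ solves (6) and satisfies $g(\hat x)\in\operatorname{co}\mathcal Z_p$.*

**Proof:** The values $f(x^k)$ are nondecreasing and do not exceed $\mu_W$. If $x$ is feasible for (6), Step 2 gives $\langle u^k,g(x)\rangle\ge\langle u^k,v^{k+1}\rangle-\eta_k$. Substituting this into (7) and taking the supremum over such $x$, we obtain

$$
\mu_W-f(x^k)\le\langle u^k,v^j-v^{k+1}\rangle+\eta_k\quad\text{for all }j\le k. \tag{8}
$$

With $x=\tilde x$ and $j=1$, inequality (7) also gives $\langle u^k,\sigma\rangle\le\mu_W-f(\tilde x)$.

Since $\{v^k\}$ is bounded below, it has a subsequence in which every coordinate has a limit in $(-\infty,+\infty]$. Given $t>0$, fix a sufficiently late term $v^j$ of this subsequence. Then $v^j-v^{k+1}\le t\sigma$ for infinitely many $k$, and (8) yields

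$$
\mu_W-\lim_k f(x^k)\le t\big(\mu_W-f(\tilde x)\big).
$$

Letting $t\downarrow0$, we conclude that $f(x^k)\to\mu_W$, and so $f(\hat x)=\mu_W$.

To see that $\hat x$ is feasible, apply Lemma 2.2 to $A=g(\hat x)-W$. Each $g(x^k)$ dominates a point of $\operatorname{co}W$. Hence (2) would imply $\langle w,g(\hat x)-g(x^k)\rangle\le-\delta$ for all $k$, contradicting the continuity of $g$. Thus $g(\hat x)\ge z$ for some $z\in\operatorname{co}W$. Finally, $g(\hat x)\in\operatorname{co}\mathcal Z_p$ because $\mathcal Z_p+\mathbb R^m_+=\mathcal Z_p$. □

The method in [1] stops when $\langle u^k,v^{k+1}\rangle\ge\min_{j\le k}\langle u^k,v^j\rangle-\varepsilon$. By (8), the point $x^k$ is then $(\varepsilon+\eta_k)$-optimal for (6).

In [1], the minimization in Step 2 is exact and is carried out over $\mathcal Z_p\cap B$. Here $B$ is a compact set containing every $p$-efficient point that lies below some $g(x)$, $x\in\mathcal D$. Both the description of the method and the proof of [1, Thm. 5.1] identify this restricted minimum with $d(u^k)$. Whenever the identification is valid for all $k$, the iterates satisfy Steps 0–2 with $W=\mathcal Z_p$, and Theorem 4.1 gives all the conclusions of [1, Thm. 5.1].

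The same conclusions hold whenever $\mathcal Z_p$ is convex. In that case, by Lemma 2.1, problem (6) has the same feasible set for $W=\mathcal Z_p\cap B$ as for $W=\mathcal Z_p$. In general, however, the stated condition on $B$ does not guarantee convergence to a solution of the convex hull problem.

**Example 4.2** Let $Y$ be uniformly distributed on the points $(0,6)$, $(6,0)$, $(4,4)$, and let $p=1/3$. These three points are the $p$-efficient points. Take $\mathcal D=[0,5]$, $f(x)=-x$ and $g(x)=(x,x)$. The box $B=[0,5]^2$ is admissible, and Step 0 holds with $v^1=(4,4)$ and $\tilde x=5$. No other $p$-efficient point lies in $B$, so the restricted method ends at $x=4$. But $(3,3)\in\operatorname{co}\mathcal Z_p$, so $x=3$ is feasible for the convex hull problem and has a larger objective value.

Theorem 4.1 with $W=\mathcal Z_p$ and positive tolerances $\eta_k\to0$ avoids this difficulty, since it needs no set $B$.
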